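# A SHORT PROOF THAT MAXIMAL CLARKE SUBDIFFERENTIALS ARE GENERIC ON SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $C$ be a nonempty $w^*$-compact convex set in the dual of a separable Banach space. Consider the functions on a bounded open convex set whose increments are dominated by the support function of $C$. Borwein and Wang proved that, in the uniform metric, the generic such function has Clarke subdifferential $C$ at every point. We give a proof that uses one sequence of open sets, one truncation, and nothing about the Clarke derivative beyond its definition.

## 1. INTRODUCTION AND DEFINITIONS

Let $E$ be a real separable Banach space with dual $E^*$ and dual unit ball $B^*$. Let $A\subset E$ be nonempty, bounded and open; convexity of $A$ will not be needed. We write $B_t(x)$ for the closed ball with centre $x$ and radius $t$. A Lipschitz function $f:A\to\mathbb R$ has *Clarke derivative* [6]

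$$f^0(x;v):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}$$

and *Clarke subdifferential*

$$\partial_cf(x):=\{x^*\in E^*\mid \langle x^*,v\rangle\le f^0(x;v)\text{ for all }v\in E\}.$$

A subset of a complete metric space is *residual*, or *generic*, if it contains a countable intersection of dense open sets. By Baire's theorem such an intersection is a dense $G_\delta$.

The purpose of this note is to simplify the proof of the main theorem of Borwein and Wang [4, Theorem 1]. The point is that the upper limit defining $f^0$ lets the base point move while the scale shrinks. One sequence of balls can therefore serve all points and all directions at once.

## 2. MAIN RESULT

Fix a nonempty $w^*$-compact convex set $C\subset E^*$ and a bound $K\ge1$ for the norms of its elements. Its *support function* $\sigma_C(v):=\sup_{x^*\in C}\langle x^*,v\rangle$ is sublinear and $K$-Lipschitz. The separation theorem gives

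$$C=\{x^*\in E^*\mid \langle x^*,v\rangle\le\sigma_C(v)\text{ for all }v\in E\}.\tag{1}$$

As in [4], let $\mathcal N_C$ be the set of functions $f:A\to\mathbb R$ such that

$$f(y)-f(x)\le\sigma_C(y-x)\quad\text{for all }x,y\in A,\tag{2}$$

with the metric $\rho(f,h):=\sup_A|f-h|$. These functions are $K$-Lipschitz, hence bounded.

**Lemma 1.** *The space $(\mathcal N_C,\rho)$ is complete, and it contains the minimum of any two of its members.*

*Proof.* Condition (2) passes to limits, so $\mathcal N_C$ is closed in the Banach space of bounded functions on $A$. Let $g=\min\{f,h\}$ with $f,h\in\mathcal N_C$. If, say, $g(x)=f(x)$, then $g(y)-g(x)\le f(y)-f(x)\le\sigma_C(y-x)$. □

**Theorem 1** (Borwein and Wang). *Let $E$ be a separable Banach space, $A\subset E$ a nonempty bounded open set, and $C\subset E^*$ a nonempty $w^*$-compact convex set. Then*

$$\{f\in\mathcal N_C\mid \partial_cf(x)=C\text{ for every }x\in A\}$$

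*is residual in $(\mathcal N_C,\rho)$.*

*Proof.* Let $(x_n)$ list a countable dense subset of $A$, each point infinitely often. To $f\in\mathcal N_C$ attach the cones

$$f_n:=f(x_n)+\sigma_C(\cdot-x_n).$$

Then $f_n\in\mathcal N_C$ by subadditivity, and $f\le f_n$ by (2). Put

$$G_n:=\Big\{f\in\mathcal N_C\ \Big|\ \sup_{A\cap B_t(x_n)}(f_n-f)<\frac tn\ \text{ for some }0<t<\frac1n\Big\}.$$

(a) *$G_n$ is open.* For fixed $t$, replacing $f$ by $h$ changes the supremum by at most $2\rho(f,h)$.

(b) *$G_n$ is dense.* Given $f\in\mathcal N_C$ and $\varepsilon>0$, let

$$g:=\min\{f+\varepsilon,\ f_n\}\in\mathcal N_C.$$

Since $f\le f_n$, we have $f\le g\le f+\varepsilon$. Since $f_n(x_n)<f(x_n)+\varepsilon$, continuity gives $g=f_n$ near $x_n$. In particular $g(x_n)=f(x_n)$, so $g_n=f_n$. Thus $g_n-g$ vanishes near $x_n$, and $g\in G_n$.

(c) *Every $f\in\bigcap_nG_n$ has $\partial_cf\equiv C$.* For each $n$ choose $t_n$ witnessing $f\in G_n$. Let $x\in A$ and $\|v\|\le1$, and pass to a subsequence along which $x_n\to x$. Eventually $x_n+t_nv\in A$, and the definition of $G_n$ gives

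$$\frac{f(x_n+t_nv)-f(x_n)}{t_n}>\sigma_C(v)-\frac1n.$$

As $t_n\to0$, it follows that $f^0(x;v)\ge\sigma_C(v)$. By (2), no difference quotient in the direction $v$ exceeds $\sigma_C(v)$. So $f^0(x;v)=\sigma_C(v)$ for $\|v\|\le1$, and hence for all $v$ by rescaling. Now (1) gives $\partial_cf(x)=C$. □

*Remarks 1.* (i) The closest earlier argument is the original one in [4]. The category method and the idea of cutting $f$ with a cone are taken from it. That proof uses an open set for each point, each direction and each accuracy, and intersects three times. It then passes from a dense set of directions to all directions by the Lipschitz continuity of $f^0(x;\cdot)$. Finally it passes from a dense set of points to all points by the upper semicontinuity of $f^0(\cdot\,;v)$.

Here directions are never enumerated, because $f$ is compared with its cone on a whole ball. The single index $n$ controls the point, the scale and the accuracy. Both extension steps disappear, together with the two properties of $f^0$ on which they rest.

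(ii) The perturbation in [4] is a minimum followed by a maximum, and local estimates are needed to show that the cone survives both. The first of these truncations is our $g-\varepsilon$. The inequality $f\le f_n$, familiar from McShane's extension formula [11], makes the second truncation and those estimates unnecessary.

(iii) Comparing a generic Lipschitz function with a model, uniformly on small balls, is also an existing idea. Marchese and Schioppa [10] use it for blowups on the line. Dymond and Maleva [9] use it with linear models for vector-valued nonexpansive maps, by means of radial interpolation and the Banach–Mazur game. For Theorem 1 the single model $\sigma_C$ is enough.

(iv) Other work goes further in directions not pursued here. Borwein, Moors and Wang [1] develop a general category theory of subdifferential mappings, which covers $C=B^*$ without separability. Borwein and Sciffer [3] and Daniilidis and Flores [7] construct explicit functions whose Clarke subdifferential is everywhere a dual ball. We cite [1], [3] and [5] for their results and have not compared their proofs with ours line by line.

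The rest of this note records what else the sets $G_n$ give. None of it is needed for Theorem 1. First let $\mathcal X_C$ be the set of functions satisfying (2) on all of $E$, with the complete metric

$$\tilde\rho(f,h):=\sum_{m\ge1}2^{-m}\frac{\rho_m(f,h)}{1+\rho_m(f,h)},\qquad \rho_m(f,h):=\sup_{B_m(0)}|f-h|.$$

**Corollary 1** ([4, Corollary 1]). *For $E$ and $C$ as in Theorem 1, the functions with $\partial_cf\equiv C$ on $E$ form a residual subset of $(\mathcal X_C,\tilde\rho)$.*

*Proof.* Repeat the proof with $A=E$. Step (a) involves only values on the bounded set $B_1(x_n)$. In step (b) we have $\tilde\rho(f,g)\le\varepsilon$. Step (c) is unchanged. □

Call a subset $P$ of a metric space *porous* if there are $\alpha,r_0>0$ such that every open ball of radius $r<r_0$ contains an open ball of radius $\alpha r$ missing $P$. A countable union of porous sets is *$\sigma$-porous*. For nonexpansive functions, the strengthening from category to porosity is due to Borwein and Wang [5].

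**Corollary 2.** *Under the hypotheses of Theorem 1, the functions for which $\partial_cf\equiv C$ fails form a $\sigma$-porous subset of $(\mathcal N_C,\rho)$.*

*Proof.* In step (b) take $\varepsilon<1/n$ and put $t:=\varepsilon/(2K)$. Since $f_n-f\le2K\|\cdot-x_n\|$, we have $g=g_n$ on $A\cap B_t(x_n)$. By the estimate in (a), $G_n$ contains the open ball about $g$ of radius $t/(2n)=\varepsilon/(4Kn)$. This ball lies in the open ball about $f$ of radius $2\varepsilon$. So the complement of $G_n$ is porous, with $\alpha=1/(8Kn)$ and $r_0=2/n$. Now apply (c). □

We end with the *approximate subdifferential*

$$\partial_af(x):=\bigcap_{\delta>0}w^*\text{-cl}\bigcup_{y\in A\cap B_\delta(x)}\partial_-f(y),$$

where the *Dini subdifferential* $\partial_-f(y)$ consists of those $x^*$ for which

$$\langle x^*,v\rangle\le\liminf_{t\downarrow0}\frac{f(y+tv)-f(y)}t\quad\text{for all }v\in E.$$

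We use the following form of the Borwein–Preiss variational principle [2, Theorem 2.6].

**Proposition 1.** *Let $E$ be a Banach space whose norm is Gâteaux differentiable away from $0$. Let $\varphi:E\to(-\infty,+\infty]$ be lower semicontinuous, let $\eta,\lambda>0$, and suppose $\varphi(p)<\inf\varphi+\eta$. Then there are a point $z$, with $\|z-p\|<\lambda$ and $\varphi(z)$ finite, and a functional $z^*\in\partial_-\varphi(z)$ with $\|z^*\|\le2\eta/\lambda$.*

**Theorem 2.** *Under the hypotheses of Theorem 1, the functions with $\partial_af\equiv C$ on $A$ form a residual subset of $(\mathcal N_C,\rho)$.*

*Proof.* Every separable Banach space has an equivalent Gâteaux differentiable norm [8, Chapter II]. Renorming does not affect the statement, so we define the sets $G_n$ using such a norm.

Let $f\in\bigcap_nG_n$, $x\in A$ and $x^*\in C$. Take $t_n$ and a subsequence $x_n\to x$ as in (c). Eventually $B_{t_n}(x_n)\subset A$. Let $\varphi$ equal $f-x^*$ on this ball and $+\infty$ elsewhere. Since $x^*\le\sigma_C$,

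$$\varphi(x_n)-\inf\varphi\le\sup_{B_{t_n}(x_n)}(f_n-f)<\frac{t_n}{n}.$$

Apply Proposition 1 with $\eta=t_n/n$ and $\lambda=t_n$. It gives an interior point $z_n$ of the ball and a functional $z_n^*$ such that $\|z_n^*\|\le2/n$ and $x^*+z_n^*\in\partial_-f(z_n)$. As $z_n\to x$, we get $x^*\in\partial_af(x)$.

Conversely, (1) and (2) put every Dini subgradient of $f$ in the $w^*$-closed set $C$, so $\partial_af(x)\subset C$. □

In [4, Theorem 2(ii)] this conclusion is obtained for $C=B^*$ when $E$ is infinite dimensional with a Gâteaux differentiable norm. That every $C$ as above is the constant approximate subdifferential of some Lipschitz function on a separable Banach space is due to Borwein, Moors and Wang [1].

## REFERENCES

[1] J.M. Borwein, W.B. Moors and X. Wang, Generalized subdifferentials: a Baire categorical approach, *Trans. Amer. Math. Soc.* **353** (2001), 3875–3893.

[2] J.M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* **303** (1987), 517–527.

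[3] J.M. Borwein and S. Sciffer, An explicit non-expansive function whose subdifferential is the entire dual ball, *Contemp. Math.* **514** (2010), 99–103.

[4] J.M. Borwein and X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic, *Proc. Amer. Math. Soc.* **128** (2000), 3221–3229.

[5] J.M. Borwein and X. Wang, Lipschitz functions with maximal Clarke subdifferentials are staunch, *Bull. Austral. Math. Soc.* **72** (2005), 491–496.

[6] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley Interscience, New York, 1983.

[7] A. Daniilidis and G. Flores, Linear structure of functions with maximal Clarke subdifferential, arXiv:1809.00684.

[8] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[9] M. Dymond and O. Maleva, Extreme non-differentiability of typical Lipschitz mappings, arXiv:2504.04117.

[10] A. Marchese and A. Schioppa, Lipschitz functions with prescribed blowups at many points, arXiv:1612.05280.

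[11] E.J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* **40** (1934), 837–842.
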